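# Minimax Swap Regret for Linear Losses in Fixed Dimension $d$ Is $T^{1-\Theta(1/d)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent in a repeated convex game can keep its external and linear regret at $O(\sqrt T)$ in every fixed dimension $d$. For swap regret, the notion that leads to correlated equilibrium, the known guarantees have the form $T^{1-\Theta(1/d)}$. It has been unclear whether this loss in the exponent is necessary, because the existing high-dimensional lower bounds cover only horizons bounded by a function of $d$. In this paper we show that it is necessary. With linear losses on the Euclidean ball of dimension $d\ge4$, an oblivious adversary can force swap regret $2^{-O(d)}\,T^{1-16/(d-3)}$ at every horizon $T$. Together with the known upper bound $\tilde O(T^{1-2/(d+3)})$, this determines the distance of the minimax exponent from 1 up to a constant factor. The same exponent is forced on every convex body with a $C^2$ boundary. We also show that, on suitable polytopes at high accuracy, treating corners as experts uses a number of rounds that is optimal up to a polynomial. Finally, we show that the minimax calibration error for a fixed number $m$ of outcomes is $T^{1-\Theta(1/m)}$.

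## 1 Introduction

We would like to know how long an agent must play a convex game before it can be sure that no change of the form "whenever I played $a$, play $\phi(a)$" would have helped. The agent chooses actions from a convex set $A\subset\mathbb R^d$. Its loss is linear in its action, and it knows nothing about how the other agents behave. The gain from the best such change is its *swap regret*. When every agent's swap regret is small, the empirical play is an approximate correlated equilibrium.

Gordon, Greenwald, Marks and Zinkevich [1] argued that a learner should work with the $d$-dimensional description of $A$, since $A$ may have far more than $d$ corners. For weaker kinds of regret, this approach has succeeded. In particular, regret against linear transformations can be held to $\mathrm{poly}(d)\sqrt T$ over $T$ rounds [2].

Swap regret has been harder. Stoltz and Lugosi [3] showed that correlated equilibria can be learned on compact convex action sets. Fishelson et al. [4] obtained the rate $\tilde O(T^{1-2/(d+3)})$ by approximating $A$ with a polytope and applying the reduction of Blum and Mansour [5] to its corners. This method needs $(1/\epsilon)^{\Theta(d)}$ rounds to reach average regret $\epsilon$.

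Could a better algorithm achieve $C(d)\sqrt T$, or at least $C(d)\,T^{0.99}$? Published lower bounds do not exclude this. Those of Dagan et al. [6] and Peng and Rubinstein [7] concern experts problems. The bound of Daskalakis et al. [8] applies to convex games, but only while $T\le\exp(O(d^{1/14}))$. All of these instances have finitely many corners, so each has $O(\sqrt T)$ swap regret for large $T$. To our knowledge, no lower bound for linear losses in fixed dimension has had an exponent tending to 1.

We prove such a bound. On the Euclidean ball of dimension $d\ge4$, every learner can be forced to incur swap regret
$$2^{-O(d)}\;T^{1-16/(d-3)}.$$
So, against arbitrary opponents and for $\epsilon\le2^{-60d}$, the number of rounds needed is $(1/\epsilon)^{\Theta(d)}$. The proof applies to every feasible region that is curved in many directions. It also gives a lower bound for the finite-element regret of [1] that holds for every triangulation of a suitable polytope.

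The construction also answers the corresponding question for forecasting. With $m$ possible outcomes, the classical approach gives calibration error $\tilde O(T^{1-1/(m+1)})$ for fixed $m$ [9, 10]. The best lower bound we know of for fixed $m$ is about $T^{0.54}$, and it comes from the binary case [11, 12]. For $m\ge4$ we prove a lower bound of $2^{-O(m)}\,T^{1-8/(m-3)}$.

## 2 Online convex programming

An **online convex program** consists of a compact convex feasible region $A$ and a bounded set $L$ of loss vectors. In round $t$, the learner chooses a finitely supported distribution $\mu_t$ on $A$ and then observes $l_t\in L$. Its choice may depend on earlier losses and on private randomness. Its **swap regret** is
$$\rho_T=\sup_{\phi:A\to A}\ \sum_{t=1}^T\sum_a\mu_t(a)\;l_t\cdot\big(a-\phi(a)\big).\tag{1}$$
This is the definition used in [4]. A learner that samples one action and is judged on that action is the special case in which $\mu_t$ is a random point mass. So our lower bounds cover both conventions.

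Our adversary is **oblivious**: it draws the whole loss sequence before play begins, from a distribution that the learner may know. By averaging, each learner then has a fixed sequence on which its expected regret is at least as large.

Norms are Euclidean unless marked, and $\mathbb B^d$ is the unit ball. The only property of the feasible region that we will use is the following. We call $(A,L)$ **$(\kappa,\alpha)$-curved** if $0\in L$ and there is an affine map $\ell:\mathbb B^\kappa\to L$ such that
$$V(y)=\min_{a\in A}\ \ell(y)\cdot a$$
is $\alpha$-strongly concave. That is, $V(y)+\frac\alpha2\|y\|^2$ is concave. By restricting $\ell$ to a subspace, we may always decrease $\kappa$. There are three examples to keep in mind.

- **The ball.** Let $A=L=\mathbb B^d$ and $\ell(y)=(y,1)/\sqrt2$. Then $V(y)=-\sqrt{(1+\|y\|^2)/2}$. The eigenvalues of the Hessian of $-V$ are at least $2^{-1/2}(1+\|y\|^2)^{-3/2}\ge1/4$, so the ball is $(d-1,\frac14)$-curved.

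- **Smooth regions.** Let $A=A'+r\mathbb B^d$, with $A'$ compact and convex, and keep the same $L$ and $\ell$. Now $V$ is $r$ times the previous function plus a concave function, so $A$ is $(d-1,\frac r4)$-curved. By Blaschke's rolling theorem, every convex body with a $C^2$ boundary has this form for some $r>0$ [13].

- **Semidefinite regions.** Let $A$ be the set of $m\times m$ positive semidefinite matrices of trace 1. Let $L$ be the set of symmetric matrices of operator norm at most 1, and take
$$\ell(y)=\frac1{\sqrt2}\begin{pmatrix}1&y^{\mathrm T}\\ y&-I\end{pmatrix}.$$
The least eigenvalue of $\ell(y)$ is $-\sqrt{(1+\|y\|^2)/2}$, so $A$ is $(m-1,\frac14)$-curved.

On a curved region, each action behaves like a forecast of $y$. The action suffers regret unless the vectors $y$ that it meets average out to that forecast. We will therefore build a random sequence of vectors on which every forecast is biased in a detectable direction.

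## 3 Adversary

The adversary walks through the leaves of a tree, as in [6, 7, 8]. It sometimes abandons a subtree without warning, which is a version of the early stopping idea of Qiao and Valiant [11].

The difficulty in fixed dimension is that an abandoned error can be repaired. Later vectors may surround an old forecast, and the learner can then reuse that forecast to cancel its error. The constructions in [6, 7, 8] prevent this by giving different subtrees orthogonal or nearly orthogonal directions. Doing so requires the dimension to grow with the horizon.

We instead place every subtree on its own face of a polytope. Once play leaves a face, all later vectors lie strictly on one side of it. This costs just one coordinate per level of the tree, however many children each node has. The coordinates are a variant of the paraboloid lifting used for Voronoi diagrams [14].

### 3.1 The tree and its walls

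Fix integers $k\ge1$ and $K\ge2$, and set
$$M=K^k,\qquad\lambda=\frac1{16K},\qquad r_j=2\lambda^j,\qquad\gamma=\lambda^{2k}.$$
Choose points $z_1,\dots,z_M\in\mathbb B^k$ at pairwise distance at least $1/K$. They exist because a maximal such set covers $\mathbb B^k$ with balls of radius $1/K$, and so has at least $K^k$ points.

Take the complete $M$-ary tree of depth $k$. A node $v=(i_1,\dots,i_j)$ of depth $j$ has **center**
$$c_v=z_{i_1}+\lambda z_{i_2}+\dots+\lambda^{j-1}z_{i_j}.$$
Every center has norm at most 2, and the centers of all descendants of $v$ lie within $r_j$ of $c_v$. We number the leaves $t=1,\dots,M^k$ in lexicographic order and write $t[j]$ for the ancestor of $t$ at depth $j$. A leaf counts as lying below itself.

Give each leaf an independent uniform sign $s_t\in\{-1,1\}$, and define
$$y_t=\big(c_t,\ h_1(t),\dots,h_k(t),\ s_t\big)\in\mathbb R^{2k+1},\qquad h_j(t)=\|c_t\|^2-\|c_t-c_{t[j]}\|^2 .$$
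Since $|h_j(t)|\le4$, we have $\|y_t\|\le R$, where $R=5\sqrt k$.

The **wall** of a node $v$ of depth $j\ge1$ is the following affine function of $y=(u,h_1,\dots,h_k,s)$:
$$W_v(y)=h_j-2c_v\cdot u+\|c_v\|^2 .$$
The wall of the root is the zero function. Every wall has a gradient of norm at most 5.

**Lemma 1** *Let $v$ be a node of depth $j$, and let $t$ be a leaf.*

*(a) If $t$ is below $v$, then $W_v(y_t)=0$, and $W_w(y_t)\le4r_j^2$ for every child $w$ of $v$.*

*(b) If $t$ is not below $v$, then $W_v(y_t)\ge35r_j^2\ge140\gamma$, and $W_w(y_t)\le2W_v(y_t)$ for every child $w$ of $v$.*

PROOF: For $j\ge1$, the definitions give
$$W_v(y_t)=\|c_t-c_v\|^2-\|c_t-c_{t[j]}\|^2 .$$
In particular, $W_w(y_t)\le\|c_t-c_w\|^2$. In (a) we have $t[j]=v$, and both $c_t$ and $c_w$ lie within $r_j$ of $c_v$. This proves (a).

For (b), let $e\le j$ be the first depth at which the paths to $t$ and $v$ differ. Their nodes at depth $e$ have centers at distance at least $\lambda^{e-1}/K=8r_e$. So $\Delta=\|c_t-c_v\|$ satisfies $\Delta\ge6r_e\ge6r_j$. Therefore
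$$W_v(y_t)\ge\Delta^2-r_j^2\ge\tfrac{35}{36}\Delta^2\ge35r_j^2,\qquad W_w(y_t)\le(\Delta+r_j)^2\le\tfrac{49}{36}\Delta^2\le2W_v(y_t).$$
Finally, $r_j^2\ge4\gamma$. □

### 3.2 Random stops

Let $p=1/(2kM)$. Each internal node $v$ independently draws a **cutoff** $N_v$, with
$$P(N_v=i)=p(1-p)^i,\qquad i=0,1,2,\dots$$
It then discards every child whose index exceeds $N_v$. A leaf is **live** if no node on its path is discarded, and $\chi_t$ is the indicator of this event. For every leaf,
$$P(\chi_t=1)\ge(1-p)^{kM}\ge\tfrac12.\tag{2}$$

Write $\mathbb E_t$ for expectation conditional on the event $\chi_t=1$ and on $(\chi_{t'},s_{t'})$ for all $t'<t$. Under this conditioning, $s_t$ is still uniform.

Now suppose that $t$ is below the $i$th child of $v$. The conditioning depends on $N_v$ only through $\min(N_v,i)$, which it fixes to be $i$. So the conditional law of $N_v$ is
$$P_t(N_v=b)=p(1-p)^{b-i},\qquad b\ge i.\tag{3}$$

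## 4 Exposing the learner's errors

For each forecast $x$, we now choose a direction in which $x$ is biased. The direction may depend on all the cutoffs and signs, because swap regret is measured in hindsight. It will not depend on the learner. Put
$$\tau=\frac{4^{-k}p\gamma}6,\qquad\delta=p\tau .$$

**Lemma 2** *For every $x\in\mathbb R^{2k+1}$ there is a random vector $g_x$, determined by $x$, the cutoffs and the signs, such that $\|g_x\|\le50$ and*
$$\mathbb E_t\big[g_x\cdot(y_t-x)\big]\ge\delta\qquad\text{for every leaf }t.$$

PROOF: Let $Y$ be the convex hull of all possible values of all the $y_t$. Suppose first that $x\in Y$. We will find a random affine function $F$, with gradient of norm at most 25, such that
$$\mathbb E_t\big[F(y_t)-F(x)\big]\ge\delta\qquad\text{for every leaf }t.\tag{4}$$
We then take $g_x=\nabla F$.

By Lemma 1, all walls are nonnegative on $Y$. Call a node $v$ of depth $j$ *tight* if $W_v(x)\le4^j\tau$. The root is tight. Let $v$ be a deepest tight node, let $j$ be its depth, and put $q=W_v(x)$. Then
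$$0\le q\le4^j\tau\le p\gamma/6 .$$
Here and below we break ties lexicographically, so that $g_x$ is measurable in $x$.

*Case 1: $v$ is a leaf.* Let $S(y)$ be the last coordinate of $y$, and take
$$F=W_v+\gamma s_vS.$$
If $t=v$, the left side of Eq. 4 equals $\gamma-q$, because $s_v$ is uniform. If $t\ne v$, then Lemma 1(b) and $|S|\le1$ give $F(y_t)-F(x)\ge140\gamma-q-2\gamma$. Both quantities exceed $\delta$.

In the remaining cases, $v$ has children. Write $W_1,\dots,W_M$ for their walls, and define
$$\Gamma_b=\mathbf 1[N_v=b]\,(2W_v-W_b)+(1-p)\,\mathbf 1[N_v=b-1]\,W_b,\qquad b=1,\dots,M.$$
The first term applies when $v$ is abandoned just after child $b$. The second applies when $v$ is abandoned just before child $b$. Its coefficient is chosen so that, as seen from any earlier child, the two multiples of $W_b$ cancel in expectation. Indeed, if $t$ is below child $i$, then Eq. 3 gives
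$$\mathbb E_t[\Gamma_b]=\begin{cases}0&b<i,\\ p\,(2W_v-W_i)&b=i,\\ 2p(1-p)^{b-i}\,W_v&b>i.\end{cases}\tag{5}$$
Walls ignore the sign coordinate, so we may evaluate Eq. 5 at $y_t$ as well as at $x$.

*Case 2: some child $b$ has $W_b(x)\le\gamma$.* Put $q'=W_b(x)$. This child is not tight, so $q'>4^{j+1}\tau$. Hence $q'\ge4q$ and $q'\ge4\tau$. Take
$$F=\Gamma_b+\tfrac p4W_b .$$

- If $t$ is below child $b$, then $W_v(y_t)=W_b(y_t)=0$. By Eq. 5, the left side of Eq. 4 is
$$p(q'-2q)-\tfrac p4q'\ \ge\ \tfrac p4q'\ \ge\ \delta .$$

- If $t$ is below another child of $v$, Eq. 5 shows that $\Gamma_b$ contributes at least $-2pq\ge-p\gamma/2$. By Lemma 1(b), the term $\frac p4W_b$ contributes at least $\frac p4(140\gamma-\gamma)$. The sum exceeds $\delta$.

- If $t$ is not below $v$, then $\Gamma_b(y_t)\ge\Gamma_b(x)$ for every value of $N_v$. To see this, note that $2W_v-W_b$ is nonnegative at $y_t$ by Lemma 1(b), and equals $2q-q'\le0$ at $x$. Also, $W_b(y_t)\ge140\gamma\ge W_b(x)$. The term $\frac p4W_b$ again contributes more than $\delta$.

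*Case 3: every child $b$ has $W_b(x)>\gamma$.* Take
$$F=W_v+\sum_{b=1}^M\Gamma_b .$$

- If $t$ is below child $i$, Eq. 5 gives $\mathbb E_t[F]=(1+2\pi)W_v-pW_i$ for some $\pi\in[0,1]$. Both walls vanish at $y_t$. So the left side of Eq. 4 is at least $p\gamma-3q\ge p\gamma/2\ge\delta$.

- If $t$ is not below $v$, then every $\Gamma_b(y_t)$ is nonnegative, so $F(y_t)\ge35r_j^2$. Lemma 1 shows that $W_b\le2W_v+4r_j^2$ throughout $Y$. At most one $b$ has $N_v=b$, and at most one has $N_v=b-1$. Therefore
$$F(x)\le q+2q+(2q+4r_j^2).$$
The difference $F(y_t)-F(x)$ is at least $31r_j^2-5q\ge\delta$.

In Cases 2 and 3, $F$ is a combination of walls whose coefficients have absolute values summing to at most 5. In Case 1, its gradient has norm at most $5+\gamma$. So $\|\nabla F\|\le25$ in all cases.

Finally, suppose $x\notin Y$. Let $x'$ be the projection of $x$ onto $Y$, let $\nu=(x'-x)/\|x'-x\|$, and put $g_x=g_{x'}+25\nu$. Since $\nu\cdot(y_t-x')\ge0$ and $\|g_{x'}\|\le25$,
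$$g_x\cdot(y_t-x)\ \ge\ g_{x'}\cdot(y_t-x')+g_{x'}\cdot(x'-x)+25\|x'-x\|\ \ge\ g_{x'}\cdot(y_t-x').$$
This reduces the claim to the one for $x'$. □

The reason the bound is strong is visible in Case 2. The parent's wall enters $\Gamma_b$ only on the rare event $N_v=b$. So the thresholds that define tightness need to grow by just a factor of 4 per level. The small probability $p$ appears twice in $\delta$, regardless of the depth of the tree.

### 4.1 From forecasts to actions

Given $k$ and a horizon $T$, choose $K=\max\{2,\lceil T^{1/k^2}\rceil\}$. The tree then has $K^{k^2}\ge T$ leaves, and we use the first $T$ of them. Since $K\le2T^{1/k^2}$ and $24k^2\le2^{5k}$,
$$\delta=\frac{2^{-10k}K^{-4k}}{24k^2}\ \ge\ 2^{-19k}\,T^{-4/k}.\tag{6}$$

Suppose $(A,L)$ is $(2k+1,\alpha)$-curved. The adversary plays
$$l_t=\chi_t\,\ell(y_t/R).$$
For each action $a$, the function
$$G_a(y)=\ell(y/R)\cdot a-V(y/R)$$
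is nonnegative and $\alpha'$-strongly convex on the ball of radius $R$, where $\alpha'=\alpha/(25k)$. Let $x(a)$ be its minimizer on this ball. This is the forecast that $a$ represents. For any $\eta>0$, strong convexity and completing the square give
$$G_a(y)\ \ge\ \frac{\alpha'}2\|y-x(a)\|^2\ \ge\ \eta\,g_{x(a)}\cdot\big(y-x(a)\big)-\frac{1250\,\eta^2}{\alpha'}.\tag{7}$$

Let $w_a=\sum_t\chi_t\mu_t(a)$. When $w_a>0$, let $\bar y_a=\sum_t\chi_t\mu_t(a)y_t/w_a$. In Eq. 1 we can choose $\phi(a)$ separately for each $a$. Since $\ell$ is affine, this gives $\rho_T=\sum_aw_aG_a(\bar y_a)$. By Eq. 7,
$$\rho_T\ \ge\ \eta\sum_{t=1}^T\chi_t\sum_a\mu_t(a)\;g_{x(a)}\cdot\big(y_t-x(a)\big)-\frac{1250\,\eta^2}{\alpha'}\,T .$$

Condition on the learner's private randomness. Then $\mu_t$ is a function of $(\chi_{t'},s_{t'})_{t'<t}$. So Lemma 2 and Eq. 2 show that the $t$th term of the outer sum has expectation at least $\delta/2$. Taking $\eta=\alpha'\delta/5000$, we obtain
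$$\mathbb E[\rho_T]\ \ge\ \frac{\alpha'\delta^2T}{20000}\ =\ \frac{\alpha\,\delta^2\,T}{500000\,k}.$$
Eq. 6 and the inequality $500000k\le2^{19k}$ now give our main result.

**Theorem 3** *Let $(A,L)$ be $(\kappa,\alpha)$-curved, and let $k\ge1$ be an integer with $2k+1\le\kappa$. For every $T\ge1$ there is an oblivious adversary against which every learner has*
$$\mathbb E[\rho_T]\ \ge\ \alpha\,2^{-57k}\,T^{1-8/k}.$$

## 5 Games and forecasts

Consider the two-player convex game in which both feasible regions are $\mathbb B^d$ and the first agent's loss is the inner product of the two actions. The second agent can produce any sequence of losses in $\mathbb B^d$. The first agent's average swap regret is the amount by which the empirical play violates its correlated equilibrium constraints. So Theorem 3 limits how quickly an agent can enforce those constraints on its own.

Let $\rho^*(d,T)$ be the minimax expected swap regret for $A=L=\mathbb B^d$.

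**Corollary 4** *Let $d\ge4$. For every $T\ge1$ and every integer $k$ with $1\le k\le d/2-1$,*
$$\rho^*(d,T)\ge2^{-60k}\,T^{1-8/k}.$$
*In particular:*

*(a) $\rho^*(d,T)\ge2^{-30d}\,T^{1-16/(d-3)}$.*

*(b) If $\epsilon\le2^{-60d}$ and $\rho^*(d,T)\le\epsilon T$, then $T\ge(1/\epsilon)^{(d-3)/32}$.*

PROOF: The ball is $(d-1,\frac14)$-curved, so the first claim follows from Theorem 3. For (a) and (b), take $k=\lfloor d/2\rfloor-1\ge(d-3)/2$. Part (a) is then immediate. In (b) we get $T^{8/k}\ge2^{-60k}/\epsilon\ge\epsilon^{-1/2}$. □

Fishelson et al. [4, Theorems 1 and 2] achieve $\tilde O(T^{(d+1)/(d+3)})$ swap regret for bounded linear losses on any bounded convex region of fixed dimension $d$. So, as $T\to\infty$, every limit point $\beta$ of $\log\rho^*(d,T)/\log T$ satisfies
$$\frac2{d+3}\ \le\ 1-\beta\ \le\ \frac{16}{d-3}.$$
By the examples in Sec. 2, the same inequalities hold for every convex body in $\mathbb R^d$ with a $C^2$ boundary.

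The freedom to choose $k$ also matters when the dimension grows. Taking $k=\lceil\sqrt{\log_2T}\rceil$ gives $\rho^*(d,T)\ge2^{-68k}\,T$. So dimension $O(\sqrt{\log T})$ already suffices to force swap regret $T^{1-o(1)}$.

For the semidefinite region with $m\ge4$, Theorem 3 gives the exponent $1-16/(m-3)$. In the other direction, $(3/\epsilon)^m$ rank-one matrices suffice to contain a $2\epsilon$-best response to every loss. Swap regret over $n$ experts is $O(\sqrt{nT\log n})$ [5], so taking $\epsilon=T^{-1/(m+2)}$ gives regret $\tilde O(T^{1-1/(m+2)})$ for fixed $m$. The exponent is therefore $1-\Theta(1/m)$, although the region has dimension of order $m^2$.

### 5.1 Corners and finite elements

On a polytope with $n$ corners, the corners-as-experts reduction reaches average swap regret $\epsilon$ in $O(n\log n/\epsilon^2)$ rounds. It makes no use of the dimension.

The finite-element method of [1] does use the geometry. It fixes a triangulation whose vertices are the corners. It then competes with every transformation that sends corners to feasible points and is affine on each simplex. The resulting **finite-element regret** of plays $a_1,\dots,a_T$ is exactly Eq. 1, with $\mu_t$ equal to the barycentric coordinates of $a_t$.

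The next result, proved in Appendix A, shows that in the worst case no use of the geometry saves more than a polynomial in the number of rounds.

**Corollary 5** *Let $d\ge4$, $n\ge2^{61d^2}$ and $\epsilon=3n^{-1/d}$. There is a polytope $P\subset\mathbb B^d$ with at most $n$ corners for which the following holds. Any learner that guarantees expected swap regret at most $\epsilon T$ on $P$, against all loss sequences in $\mathbb B^d$, needs $T\ge n^{1/256}$. The same is true of finite-element regret, for every triangulation of $P$.*

The exponent of $n$ in this bound does not depend on $d$, while $1/\epsilon$ is only of order $n^{1/d}$.

### 5.2 Calibrated forecasts

In each round, a forecaster announces a distribution $f_t$ over $m$ outcomes and then observes an outcome $o_t$. Writing $e_o$ for the point mass on $o$, its **calibration error** is
$$\mathrm{Cal}_T=\sum_f\Big\|\sum_{t:\,f_t=f}(e_{o_t}-f)\Big\|_1 .$$
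Lemma 2 applies to forecasters almost directly. Two adjustments are needed: outcomes must be discrete, and the adversary cannot skip a round by playing a zero loss. Appendix B handles both.

**Theorem 6** *Let $m\ge4$, and let $k$ be an integer with $1\le k\le m/2-1$. For every $T\ge1$ there is an oblivious distribution over outcome sequences on which every forecaster has*
$$\mathbb E[\mathrm{Cal}_T]\ge2^{-34k}\,T^{1-4/k}.$$
*In particular, the minimax calibration error is at least $2^{-17m}\,T^{1-8/(m-3)}$.*

Together with the classical upper bound $\tilde O(T^{1-1/(m+1)})$ [9, 10], this shows that the minimax calibration error for fixed $m$ is $T^{1-\Theta(1/m)}$.

## 6 Discussion

We have shown that the exponent of swap regret for linear losses must approach 1 as the dimension grows, and that it does so at the rate $1/d$. The same holds for calibration, with the number of outcomes in place of the dimension. In fixed dimension, simple discretization is therefore optimal up to a constant factor in the exponent of $1/\epsilon$.

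Earlier high-dimensional lower bounds for swap regret [6, 7, 8] and calibration [15, 16] concern a different regime. They force a larger average error than we do, but over a horizon that is limited by the dimension. Our bounds hold at every horizon. Hu, Schneider and Wu [17] showed that, for Lipschitz convex losses on an interval, discretizing at several scales improves the exponent all the way to $1/2$. Corollary 4 rules out that rate for $d\ge36$, even with linear losses.

Several questions remain. We have not determined the constant in $1-\Theta(1/d)$, which for swap regret lies between 2 and 16, and our bound says nothing new in small dimensions. We obtain the round complexity $(1/\epsilon)^{\Theta(d)}$ only when $\epsilon$ is exponentially small in $d$. Finally, our results concern guarantees against arbitrary opponents. They do not limit agents who all follow a common protocol. For the complexity of computing correlated equilibria in high-dimensional convex games, see [18].

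## A Proof of Corollary 5

The unit sphere has an $\epsilon$-net with at most $(3/\epsilon)^d=n$ points. Let $P$ be its convex hull. For every vector $l$,
$$\min_{a\in P}\ l\cdot a\ \le\ \min_{a\in\mathbb B^d}\ l\cdot a+\epsilon\|l\|.$$
A learner on $P$ is also a learner on $\mathbb B^d$. Apply the inequality above to $\sum_t\mu_t(a)l_t$ for each action $a$, and sum. This shows that the learner's swap regret on $\mathbb B^d$ exceeds its swap regret on $P$ by at most $\epsilon T$. So the assumed guarantee implies $\rho^*(d,T)\le2\epsilon T$.

Since $2\epsilon\le6\cdot2^{-61d}\le2^{-60d}$, Corollary 4(b) applies. Using $n^{1/d}\ge36$ and $d-3\ge d/4$, we get
$$T\ \ge\ \big(n^{1/d}/6\big)^{(d-3)/32}\ \ge\ \big(n^{1/(2d)}\big)^{d/128}\ =\ n^{1/256}.$$

Finally, given a learner with low finite-element regret, let $\mu_t$ be the barycentric coordinates of its play. This defines a learner whose swap regret on $P$ equals the original finite-element regret, so the same bound applies. □

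## B Proof of Theorem 6

Let $\kappa=2k+1$. We may assume that $m=\kappa+1$. Otherwise, we use only the first $\kappa+1$ outcomes and move any forecast mass on the others to outcome $\kappa+1$. This does not increase the calibration error.

Choose $K$ as in Sec. 4.1. The adversary goes through the live leaves among the first $T$, in order, and spends one round on each. For leaf $t$ it draws outcome $i\le\kappa$ with probability
$$\frac{1+y_{t,i}/R}{2\kappa},$$
and it draws outcome $m$ with the remaining probability. When these leaves are exhausted, it fills all remaining rounds with a single outcome $I$. This outcome is uniform on $\{1,\dots,m\}$ and is drawn independently of everything else.

Define the affine map $\Lambda(f)_i=R(2\kappa f_i-1)$ for $i\le\kappa$. In the round for leaf $t$, the vector $\Lambda(e_o)$ has mean $y_t$. This remains true conditional on the forecast and on all cutoffs and signs.

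For a forecast $f$, let $\theta=100\kappa R$ and define $u_f\in\mathbb R^m$ by
$$u_{f,i}=\theta+2\kappa R\,(g_{\Lambda(f)})_i\quad(i\le\kappa),\qquad u_{f,m}=\theta .$$
The entries of $u_f$ lie in $[0,2\theta]$. Since the entries of $e_o-f$ sum to zero,
$$u_f\cdot(e_o-f)=g_{\Lambda(f)}\cdot\big(\Lambda(e_o)-\Lambda(f)\big).\tag{8}$$

Now consider the sum, over all $T$ rounds $r$,
$$Z=\sum_{r=1}^T m\,u_{f_r,I}\;(e_{o_r}-f_r)_I .$$
Grouping its terms by forecast shows that $Z\le2\theta m\,\mathrm{Cal}_T$.

In a filler round the outcome is $I$, so the corresponding term is nonnegative. The live rounds all come before the filler rounds, so their forecasts and outcomes are independent of $I$. Averaging over $I$ therefore turns the term for a live round into the left side of Eq. 8.

Next, fix the forecaster's randomness and the randomness used to sample earlier outcomes. The forecast made for leaf $t$ is then a function of $(\chi_{t'},s_{t'})_{t'<t}$. Average over the current outcome and apply Lemma 2 and Eq. 2. Each leaf $t\le T$ contributes at least $\delta/2$ to $\mathbb E[Z]$. Hence
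$$\mathbb E[\mathrm{Cal}_T]\ \ge\ \frac{\delta T}{4\theta m}.$$
Since $4\theta m\le24000\,k^{5/2}\le2^{15k}$, Eq. 6 gives the first claim. Taking $k=\lfloor m/2\rfloor-1$ for the original value of $m$ gives the second. □
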